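# GENERIC SECOND-ORDER CONDITIONS FOR MULTI-OBJECTIVE OPTIMIZATION OVER DEFINABLE CONES WITHOUT SECOND-ORDER REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for how many objectives a generic cone constrained problem admits no-gap second-order conditions when no second-order regularity of the cone is assumed. The cone is any closed convex cone definable in an o-minimal structure. The $l$ objectives are $C^2$, and the constraint mapping is either $C^\infty$, or $C^2$ and definable. "Generic" means for almost every linear perturbation of the objectives and translation of the constraint. We first show that the classical condition with the sigma term characterizes quadratic growth outside a set of dimension at most $l-3$, hence at every feasible point when $l\le2$. Next, with the second subderivative in place of the sigma term, the bound becomes $l-4$, which covers every feasible point when $l\le 3$. For $l\ge4$ and a certain four-dimensional semialgebraic cone, no curvature term depending only on the point of the cone, the multiplier and the direction gives such a characterization. For definable data, quadratic growth is generically equivalent to local weak efficiency outside a set of dimension at most $l-3$, and everywhere if the problem is convex. All three dimension bounds are attained.

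## 1. Introduction

Inequalities between vectors of $\mathbb R^l$ are understood coordinatewise. We write $\mathbf 1=(1,\dots,1)^T$, $\psi(a)=\max_i a_i$ and $\Delta=\{\theta\ge0:\mathbf 1^T\theta=1\}$. Let $Y$ be a Euclidean space of dimension $N$. We study the family of problems

$$\min\ F(x):=f(x)+Ax\qquad\text{s.t.}\quad G(x)+b\in K, \tag{1}$$

with parameters $A\in\mathbb R^{l\times n}$ and $b\in Y$. We fix an o-minimal structure on the real field and assume throughout:

**(H)** $K\subset Y$ is a definable closed convex cone, $f:\mathbb R^n\to\mathbb R^l$ is $C^2$, and $G:\mathbb R^n\to Y$ is either $C^\infty$, or $C^2$ and definable.

The reader may take "definable" to mean "semialgebraic". Assumption (H) admits the cones of sums of squares, nonnegative polynomials, and copositive and completely positive matrices. With a larger structure it admits the exponential cone.

**Definition 1.1.** A feasible point $\bar x$ is *locally weak efficient* if no nearby feasible $x$ has $F(x)<F(\bar x)$. It is *locally efficient* if no nearby feasible $x$ has $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$. It has *growth of order $r$* if, for some $c>0$,
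$$\psi(F(x)-F(\bar x))\ge c\|x-\bar x\|^r\quad\text{for all feasible }x\text{ near }\bar x.$$

Growth of any order implies local efficiency. Growth of order two, or *quadratic growth*, is strict local efficiency of order two in the sense of [10].

For a feasible $\bar x$, put $y=G(\bar x)+b$ and $L(x,\theta,\lambda)=\theta^TF(x)+\langle\lambda,G(x)+b\rangle$. The multiplier set and the critical cone are
$$\Lambda(\bar x)=\{(\theta,\lambda)\in\Delta\times N_K(y):\nabla_xL(\bar x,\theta,\lambda)=0\},$$
$$C(\bar x)=\{d:DF(\bar x)d\le0,\ DG(\bar x)d\in T_K(y)\}.$$

**Definition 1.2.** A *curvature term* for $K$ is any extended-real-valued function $\Sigma(y,\lambda,h)$. Condition $\mathrm{SOC}(\Sigma)$ holds at $\bar x$ if $\Lambda(\bar x)\neq\emptyset$ and
$$\sup_{(\theta,\lambda)\in\Lambda(\bar x)}\big\{d^T\nabla^2_{xx}L(\bar x,\theta,\lambda)d+\Sigma(y,\lambda,DG(\bar x)d)\big\}>0\qquad\forall d\in C(\bar x)\setminus\{0\}.$$

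Two curvature terms are in common use: the sigma term $S$ (see [11], [3], [4]) and the second subderivative $Q$ (see [16], [1]). Both are recalled in Section 2. Zhang, Zhang and Zhang [19] proved that $\mathrm{SOC}(S)$ implies local efficiency when $K$ is upper second-order regular and the relevant second-order tangent sets are nonempty and convex. They applied this to polyhedral, second-order and semidefinite cones. For scalar problems, regularity can be weakened to parabolic regularity [14]. Both hypotheses already fail for sums of squares in one variable (Example 2.3).

Genericity offers another route. For one objective it goes back to [17]. For semialgebraic data it is developed in [2] and by Drusvyatskiy, Ioffe and Lewis [7], whose paper is the closest to ours. They show that a parabolic second-order condition generically characterizes quadratic growth. For several objectives, Wan [18] treats generic smooth mappings on manifolds with corners (see the survey [12]), and [9] treats linear perturbations of unconstrained strongly convex problems. The scalar results do not carry over. The solutions of (1) typically form an $(l-1)$-parameter family, and this family can cross the exceptional sets that a single objective avoids.

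We show that the answer depends on $l$. Under (H), for almost every $(A,b)$:

- If $l\le2$, $\mathrm{SOC}(S)$ characterizes quadratic growth at every feasible point. In general the exceptions have dimension at most $l-3$ (Theorem 3.3).
- If $l\le 3$, $\mathrm{SOC}(Q)$ characterizes quadratic growth at every feasible point. In general the exceptions have dimension at most $l-4$ (Theorem 3.6).
- If $f$ and $G$ are also definable, local weak efficiency is equivalent to quadratic growth outside a set of dimension at most $l-3$, and everywhere for convex problems (Theorem 3.8).

These bounds are exact. Moreover, for $l\ge4$ there is a semialgebraic cone for which no curvature term characterizes quadratic growth at every point of generic problems (Theorem 4.3).

Section 2 proves the main geometric fact: a definable convex cone is parabolically regular outside a subset of codimension two of its normal bundle. Section 3 derives the optimality conditions. Section 4 constructs three problems that show their limits, and Section 5 concludes.

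## 2. Curvature terms of a definable cone

We use the following facts from [5] and [6].

- Sets described by first-order formulas are definable, and definable selections exist.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$ (monotonicity).
- Definable sets and maps decompose into finitely many $C^k$ cells, for every $k$.
- Dimension is additive along fibres of constant dimension.
- The critical values of a definable $C^1$ map form a null set.
- A definable set with empty interior is null and nowhere dense.

The last fact gives:

$(*)$ If countably many definable sets cover an open box, one of them contains an open box.

A set *has dimension at most $k$* if its $k$-dimensional Hausdorff measure is $\sigma$-finite. For $k<0$ this means that the set is empty. On definable sets this is the usual dimension.

The first lemma is of a type familiar in stratification theory.

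**Lemma 2.1.** *Let $\Omega$ be an open box and $g:\Omega\times(0,\varepsilon)\to\mathbb R\cup\{+\infty\}$ be definable. Suppose that $s^{-r}g(\omega,s)\to c(\omega)\in\mathbb R$ as $s\downarrow0$ for each $\omega$. After shrinking $\Omega$ and $\varepsilon$, the functions $g$ and $c$ are $C^1$, and $s^{-r}\nabla_\omega g$ is bounded and converges pointwise to $\nabla c$.*

*Proof.* By cell decomposition we may assume that $g$ and $c$ are finite and $C^1$. Put $\gamma=s^{-r}g-c$. None of the sets
$$\{\omega:\ \pm\partial_{\omega_i}\gamma(\omega,s)\ge1/j\ \text{ for }0<s<1/j\},\qquad j\in\mathbb N,$$
contains a box, because integration along a segment would contradict $\gamma\to0$. By monotonicity, they cover the definable set on which $\nabla_\omega\gamma\not\to0$. By $(*)$, a smaller box avoids that set. For boundedness, apply $(*)$ to the sets $\{\omega:\|\nabla_\omega g(\omega,s)\|\le js^r\text{ for }0<s<1/j\}$. ∎

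**Definition 2.2.** Let $y\in K$ and $\lambda\in N_K(y)$. The second-order tangent set $T^2_K(y,h)$ consists of all limits of sequences $w_k$ with $y+t_kh+\frac12t_k^2w_k\in K$ for some $t_k\downarrow0$. Put
$$S(y,\lambda,h)=\inf_{w\in T_K^2(y,h)}-\langle\lambda,w\rangle,\qquad Q(y,\lambda,h)=\liminf_{\substack{t\downarrow0,\ h'\to h\\ y+th'\in K}}\frac{-2\langle\lambda,h'\rangle}{t},$$
with the value $+\infty$ over an empty set. The pair $(y,\lambda)$ is *regular* if $S(y,\lambda,h)=Q(y,\lambda,h)$ for all $h\perp\lambda$.

Thus $S=-\sigma(\lambda\,|\,T_K^2(y,h))$ is the term used in [19], and regularity is parabolic regularity in the sense of [16] and [14]. For $h\perp\lambda$ we always have $0\le Q\le S$. Upper second-order regularity gives equality.

**Example 2.3.** Let $K$ consist of the nonnegative polynomials in $s$ of degree at most six. Take $y=s^6$, $h=s^3$ and $\langle\lambda,p\rangle=-p(0)$. Evaluation at $s=-(t/2)^{1/3}$ shows that $w(0)\ge\frac12$ for all $w\in T^2_K(y,h)$, so $S\ge\frac12$. But $y+t(s^3+t^{1/3}s^2)=s^2(s^4+ts+t^{4/3})\in K$, so $Q=0$.

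**Lemma 2.4.** *The set $T_K^2(y,h)$ is convex, and $D(y,\lambda):=\{h:Q(y,\lambda,h)<\infty\}$ is a convex cone in $\lambda^\perp$. For each $h\in D(y,\lambda)$ there is a curve $h(t)\to h$ with $y+th(t)\in K$ for all small $t>0$ and $-2\langle\lambda,h(t)\rangle/t\to Q(y,\lambda,h)$.*

*Proof.* Consider the distance from $w\in T^2_K(y,h)$ to the convex set $2t^{-2}(K-y-th)$. Consider also the distance from $(h,Q(y,\lambda,h))$ to the convex set $\{(h',q):y+th'\in K,\ q\ge-2\langle\lambda,h'\rangle/t\}$. Both are definable functions of $t$ with lower limit zero, so both tend to zero. This gives the curve, and averaging gives both convexity statements. The remaining assertions are immediate from the definition of $Q$. ∎

Let $\Pi$ be the projection onto $K$. The map $z\mapsto(\Pi(z),z-\Pi(z))$ identifies $Y$ with the graph of $N_K$. Let $Z_K$ be the definable set of those $z$ whose pair is not regular.

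**Theorem 2.5.** *The set $Z_K$ has dimension at most $N-2$.*

*Proof.* Suppose not. In suitable orthonormal coordinates $z=(\omega,z_N)$, the set $Z_K$ then contains a hypersurface $\tau(z):=z_N-\rho(\omega)=0$, $\omega\in\Omega$, where $\rho$ is definable and $C^3$. We find a regular point on it.

*Step 1: expansion of $\Pi$.* We have $\Pi=\nabla e$ for $e(z)=\frac12\|z\|^2-\frac12\operatorname{dist}(z,K)^2$. Put
$$\hat e(\omega,s)=e(\omega,\rho(\omega)+s),\qquad e_0=\hat e(\cdot,0),\qquad e_1=\partial_s\hat e(\cdot,0),\qquad\alpha=\partial_s\hat e-e_1.$$
Shrinking $\Omega$, we may assume that $e_0$ and $e_1$ are $C^3$. Since $\Pi$ is Lipschitz, $\hat e-e_0-se_1=O(s^2)$ and $\alpha=O(s)$. Apply monotonicity and Lemma 2.1 on both sides of $s=0$. Uniformly on a smaller box, we obtain
$$\nabla_\omega\hat e=\nabla e_0+s\nabla e_1+O(s^2),\qquad\nabla_\omega\alpha=O(s)\quad(s\ne0).$$

Regard $\alpha$ as a function of $z$. The chain rule gives $\Pi=R+\alpha\nabla\tau+O(\tau^2)$, where $R=(\nabla e_0+\tau\nabla e_1,0)+e_1\nabla\tau$ is $C^2$.

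Fix a point $\bar z$ of the hypersurface over this box. Put $y=\Pi(\bar z)$, $\lambda=\bar z-y$, $\nu=\nabla\tau(\bar z)$ and $P=DR(\bar z)$. For each $\zeta\in Y$,
$$y_\zeta(t):=\Pi(\bar z+t\zeta)=y+tP\zeta+\alpha(\bar z+t\zeta)\,\nu+O(t^2). \tag{2}$$
The bound on $\nabla_\omega\alpha$ and monotonicity give constants $c_\pm$ such that $\alpha(\bar z+t\zeta)=tc_\pm\langle\nu,\zeta\rangle+o(t)$ when $\pm\langle\nu,\zeta\rangle\ge0$. If $\zeta\perp\nu$, then even $\alpha(\bar z+t\zeta)=O(t^2)$.

Hence the directional derivative $\Pi'(\bar z;\cdot)$ equals $P_\pm=P+c_\pm\nu\nu^T$ on the two half-spaces. In particular, its range is closed. It is a locally uniform limit of gradient fields, so $P_+$ and $P_-$ are symmetric.

Now fix $h$ with $q:=Q(y,\lambda,h)<\infty$. Choose $t_k\downarrow0$ and $y_k=y+t_kh+o(t_k)\in K$ with $-2\langle\lambda,y_k-y\rangle/t_k^2\to q$. We must show that $S(y,\lambda,h)\le q$.

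*Step 2: $h$ lies in the range of $\Pi'(\bar z;\cdot)$.* For $m>0$ let $p_k=\Pi(y+t_kh+\lambda/m)$. Compare $p_k$ with $y_k$ in the definition of the projection, and use $\langle\lambda,h\rangle=0$ and $\langle\lambda,p_k-y\rangle\le0$. This gives
$$\|p_k-y-t_kh\|^2\le(q/m+o(1))\,t_k^2 .$$
The vector $\lambda+m(y+t_kh-p_k)$ is normal to $K$ at $p_k$. Adding it to $p_k$ produces $z_k=\bar z+O(t_k)$ with $\Pi(z_k)=p_k$. A cluster point $\zeta$ of $(z_k-\bar z)/t_k$ therefore satisfies $\|\Pi'(\bar z;\zeta)-h\|^2\le q/m$. Since $m$ is arbitrary and the range is closed, the claim follows.

*Step 3: construction of a parabola.* For any $\zeta$, the vector $\lambda_\zeta(t)=\bar z+t\zeta-y_\zeta(t)=\lambda+O(t)$ is normal to $K$ at $y_\zeta(t)$. Testing it against $y$ gives
$$0\le-\langle\lambda,y_\zeta(t)-y\rangle=O(t^2). \tag{3}$$
If $\Pi'(\bar z;\zeta)=h$, then $y_k-y_\zeta(t_k)=o(t_k)$, and testing against $y_k$ gives
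$$-2\langle\lambda,y_\zeta(t_k)-y\rangle\le(q+o(1))\,t_k^2. \tag{4}$$

It suffices to find a curve $\tilde y(t)=y+th+O(t^2)$ in $K$ that also satisfies (4). Indeed, a cluster point $w$ of $2(\tilde y(t_k)-y-t_kh)/t_k^2$ then lies in $T_K^2(y,h)$ and has $-\langle\lambda,w\rangle\le q$.

If $h=\Pi'(\bar z;\zeta)$ for some $\zeta\perp\nu$, take $\tilde y=y_\zeta$.

Otherwise, say $h=P_+\zeta$ with $\langle\nu,\zeta\rangle>0$. Then $\ker P_+\perp\nu$, since otherwise adding a kernel vector to $\zeta$ would return us to the first case. By symmetry, $\nu=P_+\xi$ for some $\xi$. For a small fixed $\epsilon>0$, (2) gives
$$y_\zeta(t)=y+th+\delta(t)\nu+O(t^2),\qquad y_{\zeta\pm\epsilon\xi}(t)=y+th+(\pm\epsilon t+o(t))\nu+O(t^2),$$
with $\delta(t)=o(t)$. Choose the sign opposite to that of $\delta(t)$. Then choose $\kappa(t)\in[0,1]$ so that the $\nu$-terms cancel in
$$\tilde y(t)=(1-\kappa(t))\,y_\zeta(t)+\kappa(t)\,y_{\zeta\pm\epsilon\xi}(t)\in K.$$
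We have $\kappa(t)\to0$, so (3) shows that $\tilde y$ satisfies (4). Thus $\bar z\notin Z_K$, a contradiction. ∎

## 3. Generic cone constrained multi-objective optimization

If $d\in C(\bar x)$ and $(\theta,\lambda)\in\Lambda(\bar x)$, then $\theta^TDF(\bar x)d=0$ and $\langle\lambda,DG(\bar x)d\rangle=0$. We begin with the known implications.

**Proposition 3.1.** *For almost every $b$, the following hold for all $A$ and all feasible $\bar x$.*

*(i) $DG(\bar x)\mathbb R^n-D(y,\lambda)=Y$ for every $\lambda\in N_K(y)$, and Robinson's constraint qualification holds.*

*(ii) $\mathrm{SOC}(Q)\Rightarrow$ quadratic growth $\Rightarrow\mathrm{SOC}(S)$.*

*Proof.* (i) Decompose $K$ into $C^{n+2}$ cells $\mathcal S$. By Sard's theorem or its definable version, almost every $b$ is a regular value of each map $\mathbb R^n\times\mathcal S\ni(x,y)\mapsto y-G(x)$. Then $DG(\bar x)\mathbb R^n+T_y\mathcal S=Y$ for the cell containing $y$. Using $C^2$ curves in $\mathcal S$, we see that $T_y\mathcal S\subset D(y,\lambda)\subset T_K(y)$. Both assertions follow.

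(ii) If quadratic growth fails, there are feasible points $x_k=\bar x+t_kd_k$ with $t_k\downarrow 0$, $d_k\to d\ne0$ and $\psi(F(x_k)-F(\bar x))\le o(t_k^2)$. Then $d\in C(\bar x)$. For every multiplier,
$$\theta^T(F(x_k)-F(\bar x))+\langle\lambda,G(x_k)-G(\bar x)\rangle=\tfrac12t_k^2\,d^T\nabla^2_{xx}L\,d+o(t_k^2).$$
Hence $d^T\nabla_{xx}^2L\,d+Q(y,\lambda,DG(\bar x)d)\le0$, and $\mathrm{SOC}(Q)$ fails.

If quadratic growth holds with constant $c$, then $(\bar x,0)$ locally minimizes $\tau$ subject to
$$\big(F(x)-F(\bar x)-(\tau+c\|x-\bar x\|^2)\mathbf 1,\ G(x)+b\big)\in\mathbb R^l_-\times K.$$
This problem satisfies Robinson's qualification, so its multiplier set $\Lambda(\bar x)$ is nonempty. We use [4, Theorem 3.45]. It states that, for a critical direction and a convex subset $\mathcal T$ of the second-order tangent set, the supremum over multipliers of the Hessian form of the Lagrangian minus the support function of $\mathcal T$ is nonnegative. Take $\mathcal T=\{0\}\times T_K^2(y,DG(\bar x)d)$, which is convex by Lemma 2.4. The supremum in $\mathrm{SOC}(S)$ is then at least $2c\|d\|^2$. ∎

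### 3.1. The sigma term

To a feasible $\bar x$ and a multiplier $(\theta,\lambda)$ we attach the quadruple
$$(J,\theta,z,M)=(DG(\bar x),\,\theta,\,y+\lambda,\,DF(\bar x)).$$
For given $(J,\theta,z)$, stationarity confines $M$ to the affine space
$$\mathcal M=\{M:M^T\theta+J^*\lambda=0\},\qquad\lambda=z-\Pi(z),$$
which has dimension $ln-n$. So for fixed $J$ the stationary quadruples form a set of dimension $k_0=(l-1)+N+(ln-n)$.

**Lemma 3.2.** *Let $W$ be a definable set of quadruples whose section over each $J$ has dimension at most $k_0-j$. For almost every $(A,b)$, the feasible points having a multiplier with quadruple in $W$ form a set of dimension at most $l-1-j$.*

*Proof.* Decompose $W$ into $C^1$ cells, with the coordinates of $J$ listed first. On each cell, $(\theta,z,M)$ is a locally Lipschitz function of $J$ and of at most $k_0-j$ of its own coordinates. Since $DG$ is locally Lipschitz, the set
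$$W'=\{(x,\theta,z,M):(DG(x),\theta,z,M)\in W\}$$
has dimension at most $n+k_0-j=(ln+N)+(l-1-j)$.

The parameters are recovered by the locally Lipschitz map $(A,b)=(M-Df(x),\,\Pi(z)-G(x))$ from $W'$ to $\mathbb R^{ln+N}$. If $l-1-j<0$, its image is null. Otherwise we use Eilenberg's inequality [8, 2.10.25], by which a Lipschitz map from a set of finite $\mathcal H^{p+k}$-measure to $\mathbb R^p$ has almost all fibres of finite $\mathcal H^k$-measure. Projecting the fibres to $x$ completes the proof. ∎

With $j=0$, the points that have a multiplier generically form a set of dimension at most $l-1$.

**Theorem 3.3.** *Assume (H). For almost every $(A,b)$, quadratic growth, $\mathrm{SOC}(S)$ and $\mathrm{SOC}(Q)$ are equivalent at all feasible points outside a set of dimension at most $l-3$. If $l\le2$, they are equivalent at every feasible point.*

*Proof.* By Theorem 2.5, Lemma 3.2 applies with $j=2$ to the stationary quadruples with $z\in Z_K$. Outside the resulting set, every multiplier gives a regular pair. There $\mathrm{SOC}(S)$ and $\mathrm{SOC}(Q)$ coincide, and Proposition 3.1(ii) applies. ∎

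### 3.2. The second subderivative

For a quadruple put
$$D=D(y,\lambda),\qquad E=J^{-1}(D),\qquad\mathcal P=\{p\in\mathbb R^l:p\le0,\ \theta^Tp=0\}.$$
If $M\in\mathcal M$, then $ME\subset\theta^\perp$. Call $M\in\mathcal M$ *good* if one of the following holds:

(a) there is no $d\in E\setminus\{0\}$ with $Md\in\mathcal P$;

(b) $ME-\mathcal P=\theta^\perp$.

**Lemma 3.4.** *For every $(J,\theta,z)$, the matrices that are not good form a definable subset of $\mathcal M$ of smaller dimension.*

*Proof.* Decompose $E\setminus\{0\}$ and $\mathcal P$ into $C^1$ cells. On the product of $\mathcal M$ with two such cells, consider the map $(M,d,p)\mapsto Md-p\in\theta^\perp$. It is a submersion already in the variable $M$, since $d\ne0$. Apply the definable Sard theorem to the projection of its zero set onto $\mathcal M$. For almost every $M$, zero is then a regular value of $(d,p)\mapsto Md-p$ on every pair of cells. If (a) fails for such an $M$, the cone $ME-\mathcal P$ contains a neighbourhood of $0$ in $\theta^\perp$. So (b) holds. ∎

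**Lemma 3.5.** *Suppose that $\bar x$ has quadratic growth. Let $(\theta,\lambda)\in\Lambda(\bar x)$ be such that $J\mathbb R^n-D=Y$ and $M$ is good. Then $d^T\nabla_{xx}^2L\,d+Q(y,\lambda,Jd)>0$ for all $d\in C(\bar x)\setminus\{0\}$.*

*Proof.* Let $d\in C(\bar x)\setminus\{0\}$. We may assume that $q:=Q(y,\lambda,Jd)$ is finite. Then $d\in E$ and $Md\in\mathcal P$, so (b) holds. Put
$$H(x,\tau)=(F(x)-F(\bar x)-\tau\mathbf 1,\ G(x)+b),\qquad T=DH(\bar x,0),$$
and let $\hat K=\mathbb R^l_-\times K$, $\hat y=(0,y)$ and $\hat\lambda=(\theta,\lambda)$. We claim that
$$\operatorname{range}T-\mathcal P\times D=\mathbb R^l\times Y. \tag{5}$$
Indeed, the assumption $J\mathbb R^n-D=Y$ lets us match any second component. The variable $\tau$ moves the error in the first component into $\theta^\perp$. By (b), this error is $Md'-p$ with $d'\in E$ and $p\in\mathcal P$. Adding $d'$ does no harm to the second component, because $Jd'\in D$ and $D$ is a convex cone.

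Choose a full-dimensional simplex in $\mathbb R^l\times Y$ with $0$ in its interior. By (5), write its vertices as $u_j=T\xi_j-k_j$ with $k_j\in\mathcal P\times D$. Also put $\xi=(d,0)$ and $k=T\xi\in\mathcal P\times D$. Lemma 2.4 gives curves $k(t)\to k$ and $k_j(t)\to k_j$ with values in $(\hat K-\hat y)/t$ such that
$$-2\langle\hat\lambda,k(t)\rangle/t\to q,\qquad-2\langle\hat\lambda,k_j(t)\rangle/t=O(1).$$

Fix $\epsilon\in(0,1)$. For barycentric coordinates $\alpha$, set
$$\xi_\alpha=(1-\epsilon)\xi+\epsilon\sum_j\alpha_j\xi_j,\qquad k_\alpha(t)=(1-\epsilon)k(t)+\epsilon\sum_j\alpha_jk_j(t).$$
As $t\downarrow0$, the continuous maps
$$\alpha\mapsto t^{-1}\big(H((\bar x,0)+t\xi_\alpha)-\hat y\big)-k_\alpha(t)$$
converge uniformly to $\alpha\mapsto\epsilon\sum_j\alpha_ju_j$. The limit is an affine homeomorphism onto a neighbourhood of $0$. By Brouwer's theorem, the maps have a zero $\alpha$ for all small $t$.

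Write $\xi_\alpha=(e,\tau)$ at such a zero. By convexity, $H(\bar x+te,t\tau)=\hat y+tk_\alpha(t)\in\hat K$. Thus $\bar x+te$ is feasible, and quadratic growth gives $t\tau\ge ct^2\|e\|^2$. Pairing with $\hat\lambda$ gives
$$t\langle\hat\lambda,k_\alpha(t)\rangle=\tfrac12t^2e^T\nabla^2_{xx}L\,e-t\tau+o(t^2).$$
Therefore $2c\|e\|^2\le e^T\nabla_{xx}^2L\,e+q+O(\epsilon)+o(1)$, where $e=d+O(\epsilon)$. Let $t\downarrow0$ and then $\epsilon\downarrow0$. ∎

**Theorem 3.6.** *Assume (H). For almost every $(A,b)$, quadratic growth is equivalent to $\mathrm{SOC}(Q)$ at all feasible points outside a set of dimension at most $l-4$. If $l\le3$, they are equivalent at every feasible point.*

*Proof.* Let $W$ consist of the stationary quadruples in which $z\in Z_K$ and $M$ is not good. By Theorem 2.5 and Lemma 3.4, Lemma 3.2 applies with $j=3$.

Let $\bar x$ lie outside the resulting set and have quadratic growth. Then $\mathrm{SOC}(S)$ holds. If all multipliers give regular pairs, this condition is $\mathrm{SOC}(Q)$. Otherwise some multiplier has $z\in Z_K$, so its matrix $M$ is good. Proposition 3.1(i) and Lemma 3.5 then give $\mathrm{SOC}(Q)$. The converse is Proposition 3.1(ii). ∎

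### 3.3. Local efficiency

It remains to compare quadratic growth with efficiency. The determinant below is the classical focal polynomial of a family of lines. The principle that high contact forces multiple foci comes from the theory of generic projections; compare [13] and [15].

**Proposition 3.7.** *Let $f$ and $G$ be definable. Fix $b$, denote the feasible set by $\Phi$, and let $r\ge2$ be even. For almost every $A$ the following hold.*

*(i) The values $F(\bar x)$ at locally weak efficient points without growth of order $r$ form a set of dimension at most $l-1-r$.*

*(ii) If $\Phi$ and all $f_i$ are convex, every locally weak efficient point has quadratic growth.*

*Proof.* Fix a matrix $A^0$, a vector $v\in\mathbb Q^n\setminus\{0\}$ and a closed ball $U$ with rational centre and radius. For $z\in\mathbb R^l$ and $s\in\mathbb R$ put
$$\gamma(z,s)=\inf\{\psi(f(x)+A^0x-z):x\in\Phi\cap U,\ v^Tx=s\}.$$
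Then $\gamma(z+\tau\mathbf 1,s)=\gamma(z,s)-\tau$, and $\gamma$ is Lipschitz in $z$ where it is finite. Let $Z$ be the definable set of pairs $(a,\eta)\in\mathbb R^l\times\mathbb R^l$ for which $u(s):=\gamma(\eta-sa,s)$ satisfies, for some $s_0$,
$$u\ge0,\qquad u(s_0)=0,\qquad u(s_0+t)=o(t^r)\ \text{ as }t\downarrow0. \tag{6}$$

Suppose that $\bar x$ is locally weak efficient without growth of order $r$. There are feasible $x_k\to\bar x$ with $\psi(F(x_k)-F(\bar x))=o(\|x_k-\bar x\|^r)$ and $(x_k-\bar x)/\|x_k-\bar x\|\to d$. Choose $v$ with $v^Td>0$. Choose $U$ so that $\bar x$ is interior to $U$ and weak efficient on $\Phi\cap U$. If $A=A^0+av^T$, monotonicity gives $(a,F(\bar x))\in Z$ with $s_0=v^T\bar x$.

There are only countably many pairs $(v,U)$. By Fubini's theorem, it suffices to prove the following for almost every $a$: the section $Z_a$ has dimension at most $l-1-r$ in case (i), and is empty in case (ii), where $r=2$.

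(i) Suppose that $\dim Z_a=m\ge\max\{0,l-r\}$ for all $a$ in an open set. Then $Z$ contains a graph $\eta'=\eta'(a,\eta'')$ over a box, where $\eta''$ consists of $m$ coordinates of $\eta$. Split $a=(a',a'')$ in the same way, freeze $a''$, and put $\omega=(a',\eta'')\in\mathbb R^l$. On a smaller box, $a$, $\eta$ and a definable choice of $s_0$ are $C^{r+2}$ functions of $\omega$.

The matrix $\Gamma(\omega,s)=D_\omega(\eta-sa)$ is block triangular, and
$$\chi(\omega,s):=\det\Gamma(\omega,s)=\det(D_{a'}\eta'-sI).$$
This is a nonzero polynomial in $s$ of degree $l-m\le r$. We obtain a contradiction by proving that $\chi(\omega,s_0+t)=o(t^r)$.

Let $h(\omega,t)=u(s_0(\omega)+t)$. By Lemma 2.1 we may assume that $h$ is $C^1$ for small $t>0$ and that $\nabla_\omega h=o(t^r)$. Monotonicity and l'Hôpital's rule give $\partial_th=o(t^{r-1})$.

For fixed $s$, the map $\omega\mapsto\eta-sa+h(\omega,s-s_0(\omega))\mathbf 1$ takes values in $\{\gamma(\cdot,s)=0\}$. This set has empty interior, so the Jacobian determinant of the map vanishes. The determinant formula for a rank-one update gives
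$$\chi(\omega,s_0+t)=\beta(\omega,s_0+t)\,\partial_th(\omega,t)+o(t^r),\qquad\beta=\nabla s_0^T\operatorname{adj}(\Gamma)\mathbf 1. \tag{7}$$

Fix $\omega$. If $\beta(\omega,s_0)=0$, then $\beta(\omega,s_0+t)=O(t)$ and we are done. Otherwise consider the equations
$$\eta(\tilde\omega)-sa(\tilde\omega)-\tau\mathbf 1=\eta(\omega)-sa(\omega),\qquad s_0(\tilde\omega)=s.$$
At $(\tilde\omega,\tau,s)=(\omega,0,s_0(\omega))$, their Jacobian determinant in $(\tilde\omega,\tau)$ is $\beta(\omega,s_0)\neq0$. So they have a $C^{r+2}$ solution $(\tilde\omega(s),\tau(s))$ for $s$ on both sides of $s_0(\omega)$.

Since $\gamma(\eta(\tilde\omega)-sa(\tilde\omega),s)=0$, we get $u(s)=\tau(s)$. Thus $u$ is $C^{r+2}$ near $s_0$. As $r+1$ is odd, (6) forces its derivatives up to order $r+1$ to vanish at $s_0$. Hence $\partial_th=O(t^{r+1})$, and (7) again gives $\chi=o(t^r)$.

(ii) Now $\gamma$ is convex. Suppose that $Z_a\ne\emptyset$ on an open set, and choose $\eta$ and $s_0$ as $C^2$ functions of $a$ on a box. Fix $a$ and put
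$$s(\tau)=s_0(a+\tau\mathbf 1),\qquad z(\tau)=\eta(a+\tau\mathbf 1)-s(\tau)(a+\tau\mathbf 1).$$
The function $\gamma$ vanishes at $(z(2\tau),s(2\tau))$ and is $o(t^2)$ at $(z(0)-2ta,\,s(0)+2t)$. So it is at most $o(t^2)$ at their midpoint. The midpoint has the form
$$\big(z(\tau)-t'a+O(\tau^2),\ s(\tau)+t'\big),\qquad t'=t+O(\tau^2).$$
On the other hand, $u\ge0$ for the parameter $a+\tau\mathbf 1$ gives $\gamma(z(\tau)-t'a,\,s(\tau)+t')\ge-t'\tau$. Hence $-t\tau\le o(t^2)+c_1\tau^2$ for some $c_1>0$. This is false for $\tau=-t/(2c_1)$ and small $t>0$. ∎

**Theorem 3.8.** *Assume (H), and let $f$ and $G$ be definable. For almost every $(A,b)$, the properties*

*local weak efficiency, local efficiency, quadratic growth, $\mathrm{SOC}(S)$*

*are equivalent at all feasible points outside a set of dimension at most $l-3$. They are equivalent at every feasible point if $l\le2$. The same holds for every $l$ if all $f_i$ are convex and the feasible set is convex for each $b$.*

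*Proof.* The exceptional parameters form a definable set, so Fubini's theorem allows us to apply Proposition 3.7 for each $b$.

With an even $r\ge l$, that proposition shows that every locally weak efficient point is isolated in its fibre of $F$. So $F$ is finite-to-one on the definable set of such points and preserves the dimension of its definable subsets. With $r=2$, it follows that those without quadratic growth form a set of dimension at most $l-3$. Now use Theorem 3.3.

In the convex case, $\mathrm{SOC}(S)$ provides a multiplier, so $\bar x$ minimizes $\theta^TF$ on the feasible set and is weak efficient. Propositions 3.7(ii) and 3.1(ii) close the circle of implications. ∎

## 4. Three problems that show the limits

Throughout this section,
$$K=\big\{(w,p,q,r):\ w,p,r\ge0,\ \ |q|\le\sqrt{pr},\ \ p\le w^{1/3}(q+\sqrt{pr})^{2/3}\big\}.$$
This is a closed convex semialgebraic cone. For $w,p>0$, membership in $K$ means
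$$r\ge\varphi_w(p,q):=\frac1p\max\{q,\ p^{3/2}w^{-1/2}-q\}^2 .$$
The minimum of $\varphi_w(p,\cdot)$ is $p^2/(4w)$, attained at $q=p^{3/2}/(2\sqrt w)$. In contrast, $\varphi_w(p,q)\sim p^2/w$ when $p\downarrow0$ and $q=O(p^2)$.

For $w,\kappa,p>0$ put $y_w=(w,0,0,0)$, $\lambda_\kappa=(0,0,0,-\kappa)$ and $h_p=(0,p,0,0)$. Then $T_K(y_w)=\mathbb R\times\{p,r\ge0,\ q^2\le pr\}$, and
$$S(y_w,\lambda_\kappa,h_p)=\frac{2\kappa p^2}{w},\qquad Q(y_w,\lambda_\kappa,h_p)=\frac{\kappa p^2}{2w}. \tag{8}$$

Our objectives have the form
$$f_i=\rho+g_i\quad(i<l),\qquad f_l=\rho-\sum_{i<l}g_i .$$
A linear perturbation preserves this form, and we keep the names $\rho$ and $g$ for the perturbed functions. We have $\theta^TF=\rho+\mu^Tg$ with $\mu_i=\theta_i-\theta_l$. Small vectors $\mu$ correspond to weights $\theta>0$ near the barycentre of $\Delta$.

In the first two problems $x=(p,q,r,\xi)$, $G(x)=(1,p,q,r)$, and $\rho,g$ are polynomials of degree at most two. After translating $x$ we may assume that $G(x)+b=(w,p,q,r)$. This changes $\rho$ and $g$ only by small affine functions.

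Suppose that a point $\bar x=(0,0,0,\bar\xi)$ near the origin and a small $\mu$ solve
$$\nabla_{(p,q,\xi)}(\rho+\mu^Tg)(\bar x)=0. \tag{9}$$
Then $(\theta,\lambda_\kappa)\in\Lambda(\bar x)$, where $\kappa=\partial_r(\rho+\mu^Tg)(\bar x)$ will be close to $1$. With $H=\nabla^2_{xx}L$ we have
$$\theta^T(F(x)-F(\bar x))=\kappa r+\tfrac12(x-\bar x)^TH(x-\bar x), \tag{10}$$
$$C(\bar x)=\{d:\ d_q=d_r=0,\ d_p\ge0,\ Dg(\bar x)d=0\}.$$

### 4.1. The sigma term fails for three objectives

Let $l\ge3$ and $\xi\in\mathbb R^{l-1}$. Problem I is given by
$$\rho=r+\tfrac12\|\xi\|^2-p^2,\qquad g=(\xi_1+p,\ \xi_2+q,\ \xi_3,\dots,\xi_{l-1}).$$

**Proposition 4.1.** *For all $(A,b)$ near zero, Problem I has an $(l-3)$-dimensional manifold of points that satisfy $\mathrm{SOC}(S)$ but are not locally weak efficient.*

*Proof.* Without perturbation, (9) reads $\xi+\mu=0$, $\mu_1=\mu_2=0$. These equations are independent. So a manifold of solutions near the origin, parametrized by $\xi_3,\dots,\xi_{l-1}$, persists under perturbation.

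At its points $D_\xi g$ is invertible, so $C(\bar x)$ is a ray. Its generator $d$ with $d_p=1$ has $d^THd$ close to $-1$. By (8), $\mathrm{SOC}(S)$ holds.

Now take $p=t$, $q=t^{3/2}/(2\sqrt w)$ and $r=t^2/(4w)$, and determine $\xi$ from $g(x)=g(\bar x)$. This curve is feasible, and $x=\bar x+td+o(t)$. Along it all the differences $F_i(x)-F_i(\bar x)$ coincide. By (10), they equal $t^2\big(\kappa/(4w)+\frac12d^THd+o(1)\big)<0$. ∎

At these points the second-order tangent sets in critical directions are nonempty and convex. So upper second-order regularity is the only hypothesis of [19, Theorem 3.4] that fails.

### 4.2. Every curvature term fails for four objectives

Let $l\ge4$ and $\xi\in\mathbb R^{l-2}$. Problem II is given by
$$\rho=r+\tfrac12\|\xi\|^2-\tfrac54p^2,\qquad g=(\xi_1+p,\ \xi_2,\dots,\xi_{l-2},\ q+p\xi_2).$$

**Proposition 4.2.** *For all $(A,b)$ near zero, Problem II has an $(l-4)$-dimensional manifold of points that have quadratic growth and a unique multiplier, but violate $\mathrm{SOC}(Q)$.*

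*Proof.* Add to (9) the equation $\det D_{(p,\xi)}g(\bar x)=0$. Without perturbation the system reads
$$\xi_i+\mu_i=0\ \ (i\le l-2),\qquad\mu_1+\mu_{l-1}\xi_2=0,\qquad\mu_{l-1}=0,\qquad\xi_2=0.$$
The differentials of these equations are independent at the origin. So a manifold of solutions parametrized by $\xi_3,\dots,\xi_{l-2}$ persists.

At its points, both $D_\xi g$ and $D_{(p,\xi)}g$ have rank $l-2$. Thus $C(\bar x)$ is a ray, and its generator $d$ with $d_p=1$ has $d^THd$ close to $-\frac32$. The common left kernel of the two matrices is spanned by a vector $\eta$ close to the last unit vector. In particular, $\eta^T\partial_qg\ne0$.

Let $(\theta',\lambda')$ be any multiplier, with corresponding vector $\mu'$. Stationarity in $\xi$ gives $\mu'-\mu\in\mathbb R\eta$. Stationarity in $p$ then gives $\lambda'_p=0$. A normal vector at $y_w$ with $\lambda'_p=0$ has $\lambda'_q=0$, so stationarity in $q$ gives $\mu'=\mu$. The multiplier is therefore unique, and $\mathrm{SOC}(Q)$ fails by (8).

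Suppose that quadratic growth fails. Then there are feasible points $x=\bar x+td+o(t)$, for a sequence $t\downarrow0$, with $\psi(F(x)-F(\bar x))\le o(t^2)$. Since $r\ge0$ and $\theta>0$, (10) gives $r=O(t^2)$ and $F(x)-F(\bar x)=O(t^2)$. Hence $Dg(\bar x)(x-\bar x)=O(t^2)$, and multiplying by $\eta^T$ gives $q=O(t^2)$.

It follows that $r\ge\varphi_w(p,q)\sim t^2/w$. The right side of (10) is then at least $t^2\big(\kappa/w+\frac12d^THd+o(1)\big)$. The bracket is close to $\frac14$, which is a contradiction. ∎

**Theorem 4.3.** *Let $l\ge4$, and let $\Sigma$ be any curvature term for the cone $K$ above. At least one of the following holds on a set of parameters $(A,b)$ that is not null.*

*(i) Problem I has a point that satisfies $\mathrm{SOC}(\Sigma)$ but is not locally weak efficient.*

*(ii) Problem II has a point that has quadratic growth but violates $\mathrm{SOC}(\Sigma)$.*

*Proof.* In each problem, select the point of the above manifold whose free coordinates vanish. It depends smoothly on $(A,b)$. Neither $w$ nor the coefficient of $r$ in $\rho$ enters its defining equations, and the latter coefficient shifts $\kappa$. So in each problem $(w,\kappa)$ is part of a smooth coordinate system on a neighbourhood of zero in parameter space.

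Let $\mathcal T$ be the set of pairs $(w,\kappa)$ with $\Sigma(y_w,\lambda_\kappa,h_p)>\frac54p^2$ for all $p>0$. On the critical ray we have $d^THd\ge-\frac54d_p^2$ in Problem I, and $d^THd\le-\frac54d_p^2$ in Problem II.

If $(w,\kappa)\in\mathcal T$, the point of Problem I satisfies $\mathrm{SOC}(\Sigma)$. If $(w,\kappa)\notin\mathcal T$, the point of Problem II violates it, since its multiplier is unique. In a small neighbourhood of $(1,1)$, either $\mathcal T$ or its complement is not null. Fubini's theorem finishes the proof. ∎

### 4.3. Efficiency without quadratic growth

Let $l\ge3$ and $x=(p,\xi)\in\mathbb R\times\mathbb R^{l-1}$, and let $G$ be constant with value in the interior of $K$. Problem III is built on the classical swallowtail family:
$$\rho=p^4+\xi_1p+\xi_2p^2,\qquad g=\xi.$$

**Proposition 4.4.** *For all $(A,b)$ near zero, Problem III has an $(l-3)$-dimensional manifold of locally efficient points without quadratic growth.*

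*Proof.* Use $(p,g)$ as linear coordinates. Then $\rho$ is a monic quartic in $p$. The equations $\partial_p\rho=\partial_p^2\rho=\partial_p^3\rho=0$ are independent at the origin of the unperturbed problem. So they define a manifold of dimension $l-3$ near the origin.

Let $\bar x=(\bar p,\bar g)$ lie on it. On the line $g=\bar g$, every difference $F_i(x)-F_i(\bar x)$ equals $(p-\bar p)^4$, so quadratic growth fails. For some $c>0$ depending only on $l$,
$$\psi(F(x)-F(\bar x))\ge\rho(x)-\rho(\bar x)+c\|g-\bar g\|.$$
Since $\nabla_g\rho$ is small near the origin, the right side is at least $(p-\bar p)^4+\frac c2\|g-\bar g\|$ near $\bar x$. Thus $\bar x$ is locally efficient. ∎

## 5. Conclusion

For generic problems satisfying (H), the number of objectives decides whether second-order regularity of the cone can be dropped. With at most two objectives, the sigma-term condition of [19] characterizes quadratic growth at every feasible point. With three it can accept inefficient points, and the second subderivative gives an exact condition instead. With four or more, there is a cone for which no term depending only on $(y,\lambda,h)$ is exact. For definable data, the sigma-term condition also characterizes local efficiency when $l\le2$ or when the problem is convex. We make no claim about cones that are not definable.
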